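\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\poly}{poly}

\title{Contextual Pricing by Induction on the Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller prices $T$ products with adversarial features in $\R^d$ and sees only whether a buyer with an unknown linear valuation accepts each price. Liu, Paes Leme and Schneider showed that regret $O(d\log\log T+d\log d)$ is achievable in polynomial time, by controlling the Steiner polynomial of the set of consistent valuations at many scales.

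We give a short elementary proof of their theorem by induction. One convex body, cut by halfspaces, reduces a problem with $n$ sales to a problem with $\sqrt n$ sales at a cost of $O(d)$. The proof needs no Minkowski sums, no rule for selecting a scale and no series over scales. With one more update rule, the same induction gives regret $O(d\log\log(T/d))$ for all $T\ge 4d$. This removes the additive $d\log d$ term and matches the known lower bound.
\end{abstract}

\section{Introduction}

\emph{Contextual pricing} is a game between a seller and a buyer whose preferences are a hidden vector $v\in\R^d$. In round $t$ an adversary shows the seller a product with features $x_t\in\R^d$, worth $u_t=\ip{v}{x_t}\in[-1,1]$ to the buyer. The seller names a price $y_t$ and learns whether the result is a \emph{sale} ($y_t\le u_t$) or a \emph{refusal} ($y_t>u_t$). The \emph{regret} is the sum over $T$ rounds of the forgone revenue
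\[
\ell(y_t,u_t)=u_t-y_t\cdot\mathbf 1\{y_t\le u_t\}.
\]

\paragraph{Regret bounds for contextual pricing}
Kleinberg and Leighton \cite{KL03} showed that the optimal regret without features is $\Theta(\log\log T)$. For general $d$, the main theorem of Liu, Paes Leme and Schneider \cite{LLS21} is a polynomial time algorithm with regret $O(d\log\log T+d\log d)$. To our knowledge this is still the best bound, and theirs is the simplest proof of it. They inflate the set of consistent vectors by balls of many radii and select a radius in each round from the width of that set. They then count sales and refusals at every radius and sum the resulting losses.

\paragraph{Induction on the horizon}
Let $R(n)$ be the regret that can be guaranteed as long as there are at most $n$ \emph{sales}. We prove
\[
R(n)\le R(\sqrt n)+10d\qquad\text{for } n\ge(64d)^8 .
\]
Take any algorithm $\A$ for the smaller problem. Beside it keep a convex body, which proposes a price at a low quantile of its volume, and \emph{post the higher of the two prices}. A refusal of the body's price removes nearly all of its volume, so it happens only $O(d)$ times. A sale either removes a noticeable part of the volume or, by convexity, has negligible loss. There are at most $\sqrt n$ sales of the first kind. We do not need to estimate their losses, because our price is at least that of $\A$, and $\A$ can handle $\sqrt n$ sales.

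\paragraph{Summary of results}
\begin{itemize}
\item A new proof of the $O(d\log\log T+d\log d)$ bound (Section \ref{sec:pricing}), with a polynomial time implementation (Section \ref{sec:time}). The regret analysis uses no outside results.
\item A polynomial time algorithm with regret $O(d\log\log(T/d))$ (Section \ref{sec:sharp}). This is tight up to a constant factor when $v$ ranges over the cube (Section \ref{sec:opt}).
\end{itemize}
For completeness, Section \ref{sec:sym} also recovers the companion $O(d\log d)$ bound of \cite{LLS21} for the symmetric loss $|y_t-u_t|$.

\paragraph{Related work}
Earlier bounds for pricing were $O(d^2\log T)$ \cite{CLP20}, $O(d\log(dT))$ \cite{LPV18} and $O(\poly(d)\log\log T)$ \cite{PS18}. We take three ingredients from \cite{LLS21}: pricing at a low quantile of volume, a margin that protects a neighborhood of $v$, and a bound on the volume of a thin slab. Lemma \ref{lem:slab} is a form of their slab bound, which we prove by a standard homothety. Repeated squaring goes back to \cite{KL03}, and trading one kind of mistake against the other appears in apple tasting \cite{HLL00}. Cuts with shifted halfspaces are used in \cite{CLP20,FR26}. Gupta et al.\ \cite{GGPS25} call a pricing algorithm as a black box for a different purpose, namely to tolerate corruptions. In Section \ref{sec:sharp} we follow Paes Leme, Podimata and Schneider \cite{PPS22} in keeping a log-concave density and tracking its mass near $v$. What we believe to be new is the reduction between horizons, and the bound without $d\log d$ that it leads to.

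Cosson et al.\ \cite{C26a} extend the Steiner potential argument to bilateral trade. In later work \cite{C26b} they give a simple matrix algorithm with expected regret $O(\sqrt d)$ for the symmetric loss on the Euclidean ball. That result does not cover the pricing loss.

\section{Contextual Pricing by Induction}

Let $\B$ be the unit ball of a norm on $\R^d$. We assume that $v\in\B$ and that $|\ip{w}{x_t}|\le1$ for all $w\in\B$. This includes both settings of \cite{LLS21}: the Euclidean ball with $\|x_t\|_2\le1$, and the cube $[-1,1]^d$ with $\|x_t\|_1\le1$. A product with $x_t=0$ can be priced at $0$ and ignored, so we assume $x_t\ne0$. We take $T\ge4$ and write $\log$ for the logarithm to base $2$.

Within a round we drop the index $t$ and write $X(w)=\ip{w}{x}$ and $u=X(v)$. A sale at price $y$ costs $u-y$, and a refusal costs $u\le1$.

\begin{definition}
For real $n\ge1$, let $R(n)$ be the infimum of all $\rho$ such that some deterministic algorithm has regret at most $\rho$ on every finite run with at most $n$ sales.
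\end{definition}

The function $R$ is nondecreasing, and our goal is to bound $R(T)$. Always posting $-1$ shows that $R(n)\le2n$.\footnote{If values are known to be nonnegative, use $0$ instead of $-1$. All prices posted by our pricing algorithms are then nonnegative.}

\subsection{Pricing with $O(d\log\log T+d\log d)$ regret}\label{sec:pricing}

The algorithm below is built around another pricing algorithm $\A$. It asks $\A$ for a price in every round, but reports the outcome only in some rounds. The history of $\A$ consists of the reported rounds alone.

\begin{algorithm}[H]
\caption{\textsc{Horizon Reduction} with quantile $\eps$, margin $z$ and inner algorithm $\A$}
\label{alg:main}
\begin{algorithmic}
\State Initialize $K=\B$
\For{each round}
\State Let $F(s)$ be the fraction of the volume of $K$ on which $X\le s$
\State Let $p$ solve $F(p+z)=3\eps$, and let $q$ be the price that $\A$ would post
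\State Post $y=\max(p,q)$ and act on the outcome:
\State \quad\begin{tabular}{@{}lll@{}}
(a) & refusal, $y=p$: & set $K\gets K\cap\{X\le p+z\}$\\
(b) & refusal, $y>p$: & report a refusal to $\A$\\
(c) & sale, $F(p-z)\ge\frac32\eps$: & set $K\gets K\cap\{X\ge p-z\}$ and report a sale to $\A$\\
(d) & sale, $F(p-z)<\frac32\eps$: & do nothing
\end{tabular}
\EndFor
\end{algorithmic}
\end{algorithm}

To leave room for estimating $F$ later, we use only the following facts about it:
\begin{equation}\label{eq:facts}
F(p+z)\le4\eps\ \text{ in (a)},\qquad
F(p-z)\ge\eps\ \text{ in (c)},\qquad
F(p+z)-F(p-z)\ge\eps\ \text{ in (d)}.
\end{equation}

\begin{lemma}\label{lem:slab}
If the slab $\{|X-p|\le z\}$ contains at least an $\eps$ fraction of the volume of a convex body $K$, then $|X(w)-p|\le2dz/\eps$ for all $w\in K$.
\end{lemma}

\begin{proof}
This is clear for $w$ in the slab, so by symmetry assume $X(w)>p+z$. Put $\tau=2z/(X(w)-p+z)<1$. The map $w'\mapsto(1-\tau)w'+\tau w$ sends $K\cap\{X\ge p-z\}$ into $K\cap\{X\ge p+z\}$ and multiplies volumes by $(1-\tau)^d\ge1-d\tau$. The slab therefore contains at most a $d\tau$ fraction of $K$, and $\eps\le d\tau$ gives the claim.
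\end{proof}

\begin{lemma}\label{lem:rec}
Let $n\ge1$, $0<\eps\le1/8$ and $L=\ln(2n/\eps)$. Then
\[
R(n)\ \le\ R\Big(\frac{dL}{\eps}\Big)+\frac{dL}{\ln(1/(4\eps))}+2d .
\]
\end{lemma}

\begin{proof}
Let $\A$ have regret at most $\rho$ on runs with at most $dL/\eps$ sales. Consider a run of Algorithm \ref{alg:main} with $z=\eps/n$ and at most $n$ sales. The set
\[
D=v+\tfrac z2(\B-v)\subseteq\B
\]
contains $v$ and has volume $e^{-dL}\Vol(\B)$, and in every round $|X-u|\le z$ on $D$. Since $u<p$ in case (a) and $u\ge p$ in case (c), we always have $D\subseteq K$. If these two cases occur $N_a$ and $N_c$ times, then \eqref{eq:facts} gives $(4\eps)^{N_a}(1-\eps)^{N_c}\ge e^{-dL}$. Hence
\[
N_a\le\frac{dL}{\ln(1/(4\eps))}\qquad\text{and}\qquad N_c\le\frac{dL}{\eps}.
\]

The rounds in case (a) cost at most $N_a$. By Lemma \ref{lem:slab}, a round in case (d) costs $u-y\le u-p\le2d/n$, so these rounds cost at most $2d$ in total.

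The reports to $\A$ are truthful, because $q=y>u$ in case (b) and $q\le y\le u$ in case (c). So these rounds form a run of $\A$ against $v$ with $N_c\le dL/\eps$ sales. In each of them we lose no more than $\A$ does, and together they cost at most $\rho$.
\end{proof}

\begin{theorem}[Liu, Paes Leme and Schneider]\label{thm:main}
There is an algorithm for contextual pricing with regret $O(d\log\log T+d\log d)$.
\end{theorem}

\begin{proof}
For $n\ge(64d)^8$, apply Lemma \ref{lem:rec} with $\eps=n^{-1/4}/4$. Then $L=\ln(8n^{5/4})\le2\ln n\le16n^{1/8}$, so $dL/\eps\le64dn^{3/8}\le\sqrt n$ and
\[
R(n)\le R(\sqrt n)+10d .
\]
Starting from $n=T$, at most $\lceil\log\log T\rceil$ such steps bring $n$ below $(64d)^8$. There we apply the lemma once with $\eps=1/8$ and use the trivial bound $R(8dL)\le16dL$. This gives $R(n)\le18d\ln(16n)+2d=O(d\log(2d))$.
\end{proof}

\subsubsection{Comparison with the Steiner potential}

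When the induction is unrolled, the seller keeps $O(\log\log T)$ bodies and posts the highest of their prices and $-1$. The algorithm thus still works at several precisions, but the proof never considers two of them together.

In \cite{LLS21} the loss of every sale is bounded by the width of the consistent set. This ties the radius and the quantile at each scale to the range of widths at that scale, and the three sequences must be tuned so that a series converges. Here the only sales whose loss we estimate are the negligible ones in case (d), and the induction hypothesis pays for the rest. The implementation is also more direct. Each body is given by explicit inequalities and always contains a small ball, so we need neither a separation oracle for Minkowski sums nor randomly perturbed prices.

\subsection{Implementation in polynomial time}\label{sec:time}

Let $\B$ be the Euclidean ball or the cube. As in \cite{LLS21}, the efficient version is randomized and relies on random walks in convex bodies. We use the following standard result, for now with $\theta=0$.

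\begin{fact}[see Lov\'asz and Vempala \cite{LV06}]\label{fact:sample}
Suppose we have a membership oracle for a convex body $K\subseteq\R^d$, concentric Euclidean balls of radii $r_1$ and $r_2$ that lie in $K$ and contain $K$ respectively, and a vector $\theta$. Then the density proportional to $e^{\ip{\theta}{w}}$ on $K$ can be sampled, up to total variation distance $\delta$, in time polynomial in $d$, $r_2/r_1$, $r_2\|\theta\|_2$ and $\log(1/\delta)$.
\end{fact}

Each of our bodies $K$ is the intersection of $\B$ with at most $T$ halfspaces, and its parameters satisfy $1/\eps,1/z\le\poly(T)$. Since $K\supseteq D$, it contains a Euclidean ball of radius $z/2$. Moving every constraint inward by $z/4$ leaves a set that contains a ball of radius $z/4$, so the ellipsoid method finds a point of that set in polynomial time. With this point as center, Fact \ref{fact:sample} applies with $r_1=z/4$ and $r_2=2\sqrt d$.

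In each round and for each body, draw $M=O(\eps^{-2}\log T)$ fresh samples and let $\hat F$ be the empirical distribution function of $X$. For exact samples, the Dvoretzky--Kiefer--Wolfowitz inequality \cite{DKW56} says that $\Pr[\sup|\hat F-F|>\eta]=O(e^{-2M\eta^2})$. Taking $\delta=1/\poly(T)$ and a union bound, with probability at least $1-1/T$ we have $\sup|\hat F-F|\le\eps/4$ for all rounds and bodies.

Let $p+z$ be the least $s$ with $\hat F(s)\ge3\eps$, and choose between (c) and (d) using $\hat F$. As $F$ is continuous, $\frac{11}4\eps\le F(p+z)\le\frac{13}4\eps$. Moreover $F(p-z)\ge\frac54\eps$ in case (c) and $F(p-z)\le\frac74\eps$ in case (d). Thus \eqref{eq:facts} holds, and with it the regret bound. To cover the failure event, cap the running time of the subroutines and always post a price in $[-1,1]$. Failure then adds at most $2$ to the expected regret. So Theorem \ref{thm:main} holds with running time $\poly(d,T)$, both in expectation and with probability $1-1/T$.

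\section{Extensions}

\subsection{Pricing with $O(d\log\log(T/d))$ regret}\label{sec:sharp}

The term $d\log d$ comes from the factor $d$ in Lemma \ref{lem:slab}. That factor is necessary, because most of the volume of a cone lies near its base while $v$ may be near the apex. We avoid it by moving some mass upward in the one case where Algorithm \ref{alg:main} is idle.

Replace $K$ by a probability measure $\mu$, initially uniform on $\B$, and let $F(s)=\mu(X\le s)$. In cases (a) and (c), condition $\mu$ on the same halfspace as before. The reports to $\A$ are unchanged. The new rule, for a parameter $\lambda>0$, is:
\begin{center}
(d)\quad multiply the density of $\mu$ by $e^{\lambda X}$ and normalize.
\end{center}
The density is always proportional to some $e^{\ip{\theta}{w}}$ on a convex body, so it is log-concave. We use Pr\'ekopa's theorem \cite{P73} in the following form: if $\mu$ has a log-concave density, then $s\mapsto\mu(X>s)$ is log-concave. This gives a substitute for Lemma \ref{lem:slab} that does not involve $d$.

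\begin{lemma}\label{lem:mgf}
If $\mu$ has a log-concave density, $\mu(|X-p|\le z)\ge\eps$ and $0<2\lambda z<\eps$, then
\[
\E_\mu\big[e^{\lambda(X-p+z)}\big]\le(1-2\lambda z/\eps)^{-1}.
\]
\end{lemma}

\begin{proof}
Let $Y=(X-p+z)/(2z)$ and $G(k)=\mu(Y>k)$. Then $G(1)\le G(0)-\eps\le(1-\eps)G(0)$, and log-concavity gives $G(k)\le(1-\eps)^k$ for all integers $k\ge0$. So $Y$ is stochastically dominated by a geometric variable $N\in\{1,2,\dots\}$ with success probability $\eps$. For $s=2\lambda z$ we get
\[
\E[e^{sY}]\le\E[e^{sN}]=\frac{\eps}{e^{-s}-1+\eps}\le\frac{\eps}{\eps-s}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:sharp}
For $T\ge4d$ there is an algorithm for contextual pricing with regret $O(d\log\log(T/d))$. For the Euclidean ball and the cube, the same bound is achievable in expectation in time $\poly(d,T)$.
\end{theorem}

\begin{proof}
Let $m_0=192^8$. We show that $R(dm)\le R(d\sqrt m)+24d$ for $m\ge m_0$. Iterating from $m=T/d$ and finishing with $R(dm_0)\le2dm_0$ then gives the regret bound.

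Consider a run of the modified algorithm with at most $dm$ sales, where
\[
\eps=m^{-1/4}/4,\qquad z=\eps/m,\qquad\lambda=\ln m .
\]
Define $D$, $N_a$ and $N_c$ as in Lemma \ref{lem:rec}, and let $\Lambda\ge0$ be the total loss in case (d). We track $\ln\mu(D)$, which starts at $-d\ln(2/z)\ge-2d\lambda$ and is never positive.

Every halfspace we condition on contains $D$. So by \eqref{eq:facts}, case (a) raises $\ln\mu(D)$ by at least $\ln(1/(4\eps))=\lambda/4$, and case (c) raises it by at least $\eps$. In case (d), if the loss is $\ell$, then $X-p+z\ge u-p\ge\ell$ on $D$. Since $2\lambda z/\eps=2\lambda/m\le1/2$, Lemma \ref{lem:mgf} shows that the change in $\ln\mu(D)$ is at least
\[
\lambda\ell+\ln(1-2\lambda/m)\ge\lambda(\ell-4/m).
\]
Case (d) occurs at most $dm$ times. Adding up the changes gives
\[
\lambda\,(N_a/4+\Lambda)+\eps N_c\le6d\lambda .
\]
Hence cases (a) and (d) cost at most $N_a+\Lambda\le24d$, and
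\[
N_c\le24dm^{1/4}\ln m\le192dm^{3/8}\le d\sqrt m .
\]
As before, cases (b) and (c) cost no more than a run of $\A$ with $N_c$ sales. This proves the recurrence.

The argument again uses only \eqref{eq:facts}, the support of $\mu$ contains $D$, and $\|\theta\|_2\le T\ln T$. So the implementation of Section \ref{sec:time} applies.
\end{proof}

For $T<4d$ we have $R(T)\le2T<8d$. The regret is therefore $O(d\log\log T)$ for every $d$ and every $T\ge4$.

\subsection{Symmetric loss with $O(d\log d)$ regret}\label{sec:sym}

Suppose now that a guess $y$ costs $|y-u|$, with the same feedback. Lemma \ref{lem:slab} also yields the bound of \cite{LLS21} for this loss. The sum over scales in the next proof is theirs.

\begin{theorem}[Liu, Paes Leme and Schneider]
There is an algorithm for the symmetric loss with regret $O(d\log(2d))$.
\end{theorem}

\begin{proof}
For $0\le j\le J=\lceil\log T\rceil$ let $z_j=2^{-j}/d$. Start with $K_j=\B$, and after each guess $y$ intersect $K_j$ with $\{X\ge y-z_j\}$ if $u\ge y$ and with $\{X\le y+z_j\}$ otherwise. Then $K_0\supseteq K_1\supseteq\dots\supseteq K_J\ni v$, and $\Vol(K_j)\ge(z_j/2)^d\Vol(\B)$ as in Lemma \ref{lem:rec}.

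Let $m_j$ be the median of $X$ on $K_j$. Guess $m_j$ for the least $j$ such that $\{|X-m_j|\le z_j\}$ contains less than a quarter of $K_j$. If there is no such $j$, guess $m_J$, which costs at most $8/T$ by Lemma \ref{lem:slab}. Otherwise $K_j$ loses at least a quarter of its volume, so each $j$ is selected $O(d\log(2/z_j))$ times. The loss in such a round is at most $32\cdot2^{-j}$. This is trivial for $j=0$. For $j\ge1$ it follows from Lemma \ref{lem:slab} applied to $K_{j-1}$, on which $X$ takes both values $m_j$ and $u$. The regret is therefore at most $8+O\big(\sum_j2^{-j}d\log(2^{j+1}d)\big)=O(d\log(2d))$.
\end{proof}

Estimating the distribution functions to within $1/32$ changes only the constants, so sampling as in Section \ref{sec:time} makes this algorithm polynomial time as well.

\subsection{Optimality}\label{sec:opt}

Kleinberg and Leighton \cite{KL03} proved that if a single value is drawn uniformly from $[0,1]$, then every randomized pricing algorithm has expected regret $\Omega(\log\log n)$ over $n$ rounds. As noted in \cite{LLS21}, this transfers to the cube. Draw $v$ uniformly from $[0,1]^d$ and present each coordinate vector for a block of $\lfloor T/d\rfloor$ rounds. Each coordinate of $v$ is independent of everything observed before its block, so each block costs $\Omega(\log\log(T/d))$ in expectation. Together with Theorem \ref{thm:sharp}, this shows that the minimax regret on the cube is
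\[
\Theta\big(d\log\log(T/d)\big)\qquad\text{for all } d\ge1\text{ and } T\ge4d .
\]
We do not claim a matching lower bound for the Euclidean ball throughout this range.

\end{document}
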